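# How Rarely Can Performative Clients Communicate? The Exact Minimax Error of Performative Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a federated system in which each client's data distribution reacts to the model that the client deploys. Jin et al. (2023) showed that performative FedAvg reaches the performatively stable solution with mean squared error $O(1/T)$ after $T$ deployments per client, when the communication interval $E$ is fixed. We determine the best error that any protocol can attain under their assumptions with $R=T/E$ rounds, allowing arbitrary local updates and unlimited messages.

Suppose client $i$ reacts to $k_i$ directions of the model, with $k_1\ge k_2\ge\cdots\ge1$. For fixed $R$, the minimax error is of order
$$
T^{-1+Q_R},\qquad Q_R=\Big(\frac{k_1}{k_1+2}\Big)^{\lceil R/2\rceil}\Big(\frac{k_2}{k_2+2}\Big)^{\lfloor R/2\rfloor}.
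$$
No fixed number of rounds gives the rate $1/T$, even for two clients who share all their raw data. That rate takes $\Theta(k_2\log\log T)$ rounds, so the *second* largest response dimension sets the cost. Without local updates, the largest one does. Our bounds match up to constants uniformly in $E$ and $R$. Past an explicit threshold $R_0$ they match with the exact leading constant, which is that of an optimal estimator deprived of the first $R_0$ rounds of data.

## 1 Introduction

When data are static, federated learning needs repeated communication only because clients cannot or will not send their data. If they uploaded every sample, one round would be enough.

This changes when the data are *performative*, that is, when their distribution depends on the deployed model (Perdomo et al., 2020). The usual target is then the performatively stable (PS) solution, a model that is optimal for the distribution it induces. To learn about that distribution, a client must deploy models near the PS solution. Its location depends on the other clients, so communication is needed to decide which data to collect.

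Jin et al. (2023) formulated performative federated learning and analyzed `P-FedAvg`, in which clients deploy and update local models and average them every $E$ steps. Their error bound is $\upsilon/(\gamma+T)$, where $\gamma$ is of order $E^2\log E$ and $\upsilon$ is at least $\gamma$ times the initial squared error. This is $O(1/T)$ only for bounded $E$. We ask how much a better analysis, or a better algorithm, could gain.

There are three difficulties. 1) *Local adaptivity:* between two communications a client can run any sequential experiment on its own population. 2) *Rich feedback:* a sample gives gradients at every model, including models that were never deployed. 3) *Heterogeneous shifts:* clients may react to different parts of the model, and to different numbers of directions.

Our results are the following.

- We find the minimax error up to constant factors, jointly in $E$, $R$ and the heterogeneity level (Theorem 3.1). The constants depend on neither the model dimension nor $k_1$.
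- We identify a sharp threshold $R_0$ on the number of rounds. As $R-R_0\to\infty$, the minimax error is asymptotic to
$$\frac{\sigma^2\sum_ip_i^2}{(\mu-\bar\epsilon L)^2\,(T-ER_0)}$$
(Theorem 3.2). We also determine the required number of rounds uniformly over all dimensions (Theorem 3.3).
- For $R\ge2$, local updates improve the minimax exponent if and only if $k_1>k_2$ (Theorem 3.4).

### 1.1 Related Works

**Performative Prediction.** Mendler-Dünner et al. (2020) proved $O(1/T)$ rates for a single learner, and Cutler et al. (2024) established asymptotic optimality of averaged stochastic approximation. Khorsandi et al. (2024), Anagnostides et al. (2026) and Farina and Perdomo (2026) study the iteration, computational and deployment complexity of stability. Jagadeesan et al. (2022) exploit the fact that a deployment reveals a distribution and not just a loss value. For several clients, Li et al. (2022), Jin et al. (2023), Zheng et al. (2024) and Qian et al. (2026) analyze particular algorithms. We know of no earlier lower bound on the interaction needed in this setting.

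**Federated Optimization.** Arjevani and Shamir (2015) and Woodworth et al. (2020) prove round lower bounds for restricted classes of algorithms by splitting a chain between two clients. Woodworth et al. (2021) and Novoselov et al. (2026) treat arbitrary algorithms with identical clients and a first-order oracle. In these works the dimension grows with the budget. We borrow the alternation between two parties, which goes back to pointer chasing (see Nisan and Wigderson, 1991). We also borrow the device of carrying a signal in rare, large samples (Arjevani et al., 2023).

**Batched Optimization.** The closest earlier work is Duchi, Ruan and Yun (2018), where a single learner fixes all queries of a round in advance. Nested packings, exponents of the form $(d/(d+2))^R$ and the scale $d\log\log T$ appear there, and our Theorem 3.4 is a sharp performative counterpart of their result. Their lower bounds do not apply to clients who adapt within a round. With such clients, the hardness comes from heterogeneity and the exponent is in general different.

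## 2 Problem Formulation

### 2.1 System Settings and Objectives

There are $N\ge2$ clients with weights $p_i>0$ summing to one. Deploying $\theta\in\mathbb R^d$ at client $i$ produces a fresh sample from an unknown distribution $\mathcal D_i(\theta)$. For a known loss $\ell$, let
$$
f_i(\theta;y)=\mathbb E_{Z\sim\mathcal D_i(y)}\ell(\theta;Z),\qquad f=\sum_ip_if_i .
$$
Gradients are taken in the first argument. The PS solution satisfies $\theta^{PS}=\arg\min_\theta f(\theta;\theta^{PS})$.

A **protocol** has $R$ rounds. In each round, each client makes up to $E$ successive deployments, and we write $T=RE$. A deployment may depend on a shared random seed, on everything that any client observed in earlier rounds, and on the client's own samples in the current round. The output $\hat\theta$ may depend on everything. `P-FedAvg` is such a protocol, with full or partial participation.

A protocol is **open-loop** if deployments do not depend on samples from the current round.

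### 2.2 Key Assumptions

We use the assumptions of Jin et al. (2023), refined to record which directions each client reacts to.

**Assumption 2.1 (Strong Convexity).** For every $y$, the average $f(\cdot;y)$ is $\mu$-strongly convex.

**Assumption 2.2 (Smoothness).** $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$, where $L\ge\mu$.

**Assumption 2.3 (Sensitivity).** For a known orthogonal projection $\Pi_i$ of rank $k_i$,
$$\mathcal W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\epsilon_i\|\Pi_i(\theta-\theta')\|,$$
and $\bar\epsilon:=\sum_ip_i\epsilon_i<\mu/L$.

**Assumption 2.4 (Variance).** $\mathbb E_{Z\sim\mathcal D_i(\theta)}\|\nabla\ell(\theta;Z)-\nabla f_i(\theta;\theta)\|^2\le\sigma^2(1+\|\theta-\theta^{PS}\|^2)$.

**Assumption 2.5 (Heterogeneity).** $\|\nabla f_i(\theta;\theta)-\nabla f(\theta;\theta)\|^2\le\varsigma^2(1+\|\theta-\theta^{PS}\|^2)$.

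We call $k_i$ the *response dimension* of client $i$. Taking every $\Pi_i=I$ gives exactly the original assumptions. To fix the initial error, we require $\theta^{PS}$ to lie in the closed unit ball $\mathbb B$.

The **minimax error** is
$$
\mathcal M=\sup_{\ell,(\Pi_i)}\ \inf_{\text{protocols}}\ \sup_{(\mathcal D_i)}\ \mathbb E\|\hat\theta-\theta^{PS}\|^2,
$$
where the suprema range over instances satisfying these conditions. The protocol knows the constants in the assumptions.

The *system parameters* $N,(p_i),(\epsilon_i),\mu,L,\sigma$ are positive and fixed. Unless stated otherwise, constants $c,C>0$ depend only on them. The free parameters are
$$
d\ge k_1\ge\dots\ge k_N\ge1,\qquad E,R\ge1,\qquad E^{-1/2}\le\varsigma\le1 .
$$
Smaller values of $\varsigma$ only make the problem easier, and at $\varsigma=E^{-1/2}$ our results already give $O(1/T)$ for every $R$.

### 2.3 Properties of the PS Solution

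Under Assumptions 2.1–2.3, $\theta^{PS}$ exists and is unique (Jin et al., 2023). Put $G(\theta)=\nabla f(\theta;\theta)$, $\tilde\mu=\mu-\bar\epsilon L$ and $\Gamma=6L+3\sigma+3$. The following standard facts are proved in Appendix A.

**Lemma 2.6.**

(a) $\|\nabla f_i(\theta;y)-\nabla f_i(\theta';y')\|\le L\|\theta-\theta'\|+L\epsilon_i\|\Pi_i(y-y')\|$.

(b) $\langle G(\theta),\theta-\theta^{PS}\rangle\ge\tilde\mu\|\theta-\theta^{PS}\|^2$ and $\|G(\theta)\|\le2L\|\theta-\theta^{PS}\|$.

(c) $\mathbb E_{Z\sim\mathcal D_i(y)}\|\nabla\ell(\theta;Z)\|^2\le\Gamma^2$ for $\theta,y\in\mathbb B$.

### 2.4 The `P-Replay` Algorithm

A *table* of client $j$ is a finite set $Y_j\subset\Pi_j\mathbb B$, with stored samples from $\mathcal D_j(y)$ for each $y\in Y_j$. To *replay* the table at $\theta$ is to take an unused sample from the point of $Y_j$ nearest to $\Pi_j\theta$.

**Localization.** In rounds $1,\dots,J$, each client $i$ does the following.

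1. It runs SGD on the *global* problem. It samples its own distribution live and replays the other clients' tables from the previous round. In round 1 it uses its own gradients alone.
2. It builds a new table around the resulting estimate and sends it to the others.

After round $J$, the server computes an estimate by replaying all the latest tables.

**Averaging.** In each remaining round, all clients deploy the server's estimate $E$ times, and the server takes one minibatch gradient step.

Appendix B specifies the tables and step sizes. In step 1, the client's own table plays no role, so its error depends only on the tables of the *other* clients. This is why the exponents alternate.

## 3 Convergence Analysis

We use the following quantities.

**Quantities determined by the response dimensions.**
$$
q_i=\frac{k_i}{k_i+2},\qquad Q_m=q_1^{\lceil m/2\rceil}q_2^{\lfloor m/2\rfloor},\qquad S=k_2+2 .
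$$

**Quantities that depend on the communication interval.**
$$
H=E\varsigma^2\ge1,\qquad V=\frac{\sigma^2\sum_ip_i^2}{\tilde\mu^2E},\qquad R_0=\frac{2\log(1+\log H)}{\log(1/(q_1q_2))}.
$$
Here $V$ is the statistical error associated with one round of data, and $H$ compares heterogeneity with the noise in one round.

### 3.1 Minimax Error with Local Updates

**Theorem 3.1 (Minimax Rate).** Up to factors that depend only on the system parameters and $k_2$,
$$
\mathcal M\asymp\frac{H^{Q_R}}{E\,\big(1+(R-R_0)_+\big)} .
$$

**Theorem 3.2 (Exact Constant).** For each $\delta>0$ there is $m_0$, depending only on $\delta$, the system parameters and $k_2$, such that $R\ge R_0+m_0$ implies
$$
(1-\delta)\frac{V}{R-R_0}\le\mathcal M\le(1+\delta)\frac V{R-R_0}.
$$

The next result is also uniform in $k_2$.

**Theorem 3.3 (Rounds in All Dimensions).** Let $D=S\log(1+(\log H)/S)$. There are $c,C,H_0$, depending only on the system parameters, such that for $H\ge H_0$,
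$$
R\le cD\ \Longrightarrow\ \mathcal M>2V,\qquad\qquad R\ge CD\ \Longrightarrow\ \mathcal M\le 2V/R .
$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

In the hard instance, the PS solution lies in a sequence of nested regions that belong alternately to clients 1 and 2. The owner's response inside one region points to the next region, which belongs to the other client. To find a response of size $r'$ without this pointer, a client must search $(r/r')^k$ locations and spend about $1/r'^2$ samples at each. The search fails when $r'^{\,k+2}\ll r^k/E$, so the protocol advances by one region per round.

### 3.2 Minimax Error without Local Updates

**Theorem 3.4 (Open-Loop Protocols).** Let $\varsigma=1$. If the infimum defining $\mathcal M$ is restricted to open-loop protocols, Theorems 3.1–3.3 hold with $k_2$ replaced by $k_1$ throughout. In particular, for fixed $R$ the error is of order $T^{-1+q_1^R}$.

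The proof is in Appendix D.

### 3.3 Discussions on the Algorithm and Bounds

**Choice of $E$.** Fix $\varsigma$ and the dimensions, and let $E\to\infty$. By Theorem 3.1, $\mathcal M=O(1/T)$ if and only if $\liminf R/R_0>1$. The interval can therefore grow from a constant to order $T/\log\log T$ without losing the rate, and it cannot grow further. Unequal intervals do not improve the exponent for fixed $R$, since the lower bound also applies when every round has length $T$.

**Value of local updates.** Let $\varsigma=1$. Suppose one client has $k_1\ge\log E$ and each of the others reacts to one direction. Theorems 3.3 and 3.4 give $\Theta(\log\log E)$ rounds with local updates and $\Theta(\log E)$ without them. If two clients have $k_i\ge\log E$, both cases take $\Theta(\log E)$ rounds.

**Role of heterogeneity and performativity.** Both are needed for the lower bound. One round gives $O(1/T)$ when $H=O(1)$. Lemma B.3 also covers clients with $k_i=0$. It shows that one round suffices if no client reacts, and two suffice if only one does.

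**Scope.** The lower bounds apply to partial participation as well, since a protocol may ignore clients. The upper bounds use full participation and exchange raw samples, so they do not address privacy or bandwidth. Apart from the leading constant in Theorem 3.2, we have not optimized the dependence on $N$ or $\tilde\mu$.

## 4 Numerical Examples

The table evaluates the exponent $a$ in $\mathcal M\asymp T^{-a}$ for $\varsigma=1$. The second row has the response dimensions of the credit-scoring example of Jin et al. (2023), in which applicants manipulate three features. It describes the worst case when the form of their response is unknown.

| $(k_1,k_2)$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $\lim R_0/\log\log E$ |
|---|---|---|---|---|---|
| $(1,1)$ | 0.667 | 0.889 | 0.963 | 0.988 | 0.91 |
| $(3,3)$ | 0.400 | 0.640 | 0.784 | 0.870 | 1.96 |
| $(10,1)$ | 0.167 | 0.722 | 0.769 | 0.923 | 1.56 |
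| $(10,1)$, open-loop | 0.167 | 0.306 | 0.421 | 0.518 | 5.48 |

## 5 Conclusion

Heterogeneous performative clients must interact even when they can share everything they observe. We determined the resulting error for every communication interval and number of rounds, and its exact constant past the threshold $R_0$. The exponent depends on the two largest response dimensions. Local updates remove the largest from the order of the round complexity.

## Appendix A. Proof of Lemma 2.6

Throughout the appendices, $\theta^*=\theta^{PS}$.

For a unit vector $u$, the map $z\mapsto\langle u,\nabla\ell(\theta;z)\rangle$ is $L$-Lipschitz. Part (a) therefore follows from Assumptions 2.2 and 2.3.

For (b), write
$$G(\theta)=[\nabla f(\theta;\theta^*)-\nabla f(\theta^*;\theta^*)]+[\nabla f(\theta;\theta)-\nabla f(\theta;\theta^*)].$$
The first bracket has norm at most $L\|\theta-\theta^*\|$, and its inner product with $\theta-\theta^*$ is at least $\mu\|\theta-\theta^*\|^2$. The second has norm at most $L\bar\epsilon\|\theta-\theta^*\|$, and $\bar\epsilon<1$.

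For (c), pass from $\nabla\ell(\theta;Z)$ to $\nabla\ell(y;Z)$, then to $\nabla f_i(y;y)$, to $G(y)$, and to $0$. In $L^2$ these steps cost at most $2L$, $\sqrt5\sigma$, $\sqrt5\varsigma$ and $4L$. ∎

## Appendix B. Proof of the Upper Bounds in Theorems 3.1–3.3

### B.1 Additional Notation

Write $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$ and $\kappa=(4L^2+\sigma^2)/\tilde\mu^2\ge4$. Since $Q_m\le q_2^{\lfloor m/2\rfloor}\le 1$ and $1-q_2=2/S$,
$$
\sum_{m=0}^{J-1}Q_m\le\min(J,S),\qquad\sum_{m=0}^{J-1}(m+1)Q_m\le\min(J,S)^2. \tag{1}
$$
With $\bar q=\sqrt{q_1q_2}\in[1/3,\sqrt{q_2}]$, we also have
$$
\bar q^{\,m}\le Q_m\le\sqrt3\,\bar q^{\,m},\qquad \bar q^{\,R_0}(1+\log H)=1. \tag{2}
$$

**Tables.** Set $\bar k_1=k_1$ and $\bar k_i=k_2$ for $i\ge2$. A table of client $i$ has a center $\hat\theta\in\mathbb B$, a radius $r\ge E^{-1/2}$ and an exponent $\omega\in(0,1]$. Writing $k=\bar k_i$, its *resolution* is
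$$
b=3\big(r^k/(\omega E)\big)^{1/(k+2)}\ge E^{-1/2}.
$$

For each integer $l\ge0$ with $2^{l\omega}\le r/b$, take a maximal $2^{l(1+\omega)}b$-separated subset of $\Pi_i\mathbb B\cap B(\Pi_i\hat\theta,2^lr)$. Let $Y$ be the union of these sets and $\{\Pi_i\hat\theta\}$. Such graded grids are familiar from quantization under a moment condition (Pierce, 1970).

For $k\ge1$, the volume bound for packings and $1-2^{-\omega}\ge\omega/2$ give
$$
|Y|\le1+(3r/b)^k\sum_{l\ge0}2^{-l\omega k}\le1+\frac2\omega(3r/b)^k\le2Eb^2 .
$$
For $k=0$, $|Y|=1\le 2Eb^2$ as well. Moreover, for every $\theta\in\mathbb B$,
$$
\operatorname{dist}(\Pi_i\theta,Y)\le b\max\{1,\,2\|\theta-\hat\theta\|/r\}^{1+\omega}. \tag{3}
$$
To see this, take the least $l\ge0$ with $\|\theta-\hat\theta\|\le2^lr$. If level $l$ was included, it has a point within $2^{l(1+\omega)}b$ of $\Pi_i\theta$. Otherwise $\Pi_i\hat\theta$ is such a point.

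The client stores $5\lfloor E/(10|Y|)\rfloor$ fresh samples at each point of $Y$. This takes at most $E/2$ deployments.

### B.2 Key Lemmas

**Lemma B.1 (Biased SGD).** Let $\Theta\subseteq\mathbb B$ be nonempty, closed and convex, and let $m\ge0$ be an integer. There is a procedure that makes $5m$ oracle calls in $\Theta$, returns $\hat\theta\in\Theta$, and has the following guarantee. Suppose $\theta^*\in\Theta$ and, conditionally on the past, each answer $g$ at a query $\theta$ satisfies
$$
\mathbb E\|g\|^2\le\Gamma^2,\qquad\|\mathbb Eg-G(\theta)\|\le\zeta+\tfrac{\tilde\mu}4\|\theta-\theta^*\| .
$$
Then $\|\hat\theta-\theta^*\|_{L^4}\le C(\zeta+(m+1)^{-1/2})$. The procedure does not need to know $\zeta$.

**Lemma B.2 (Replay).** Let the solver be a client $i$, with $I=[N]\setminus\{i\}$, or the server, with $I=[N]$. Suppose it holds a table of each $j\in I$, with center $\hat\theta_j$, radius $r_j$, resolution $b_j$ and exponent $\omega$. Using at most $E/2$ live deployments (none for the server), it can compute $\hat\theta\in\mathbb B$ such that, conditionally on the centers,
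$$
\|\hat\theta-\theta^*\|_{L^4}\le C\sum_{j\in I}b_j\Big(1+\big(\|\hat\theta_j-\theta^*\|/r_j\big)^{1+\omega}\Big).
$$

**Lemma B.3 (Localization).** After $J\ge1$ localization rounds,
$$\mathbb E\|\hat\theta-\theta^*\|^2\le e^{CS}H^{Q_J}/E.$$
This remains true if some $k_i$ are zero, with $0^0=1$.

**Lemma B.4 (Averaging).** Starting from an estimate with mean squared error at most $B$, $n$ averaging rounds give error at most $V/w$, where
$$
w\ge V/B\qquad\text{and}\qquad w+\kappa\log w\ge\tau:=n-\kappa\log(B/V).
$$
In particular, $w\ge\tau/(1+\kappa)$, and $w\ge\tau-\kappa\log\tau$ when $\tau\ge1$.

### B.3 Completing the Proof

**Theorems 3.1 and 3.2.** If $R\le R_0+1$, apply Lemma B.3 with $J=R$. Otherwise take $J=\lfloor R_0\rfloor+1$. By (2), $H^{Q_J}\le e^{\sqrt3}$, so we may take $B=e^{CS}V$ in Lemma B.4. Then $w\ge e^{-CS}$ and $\tau\ge R-R_0-C'S$. The bounds on $w$ give both theorems.

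**Theorem 3.3.** Let $y=(\log H)/S$, and take $H_0$ large enough that $D\ge\log(1+\log H)\ge1$.

If $y\le1$, spend $J=1$ round running Lemma B.1 on client 1's own gradients, for which $\zeta=\sqrt5\varsigma$. This gives $B=CH/E$, and $\log H\le D/\log2$.

If $y>1$, take $J=1+\lceil S\log y\rceil$. Then $Q_J\le e^{-(J-1)/S}\le1/y$. Lemma B.3 gives $B=e^{CS}/E$, and $S\le D/\log2$.

In both cases $J+\kappa\log(B/V)\le C'D$. For $R\ge CD$ with $C$ large, Lemma B.4 gives $w\ge R/2$. ∎

### B.4 Deferred Proofs of Key Lemmas

*Proof of Lemma B.1.* Run $m$ steps of SGD projected onto $\Theta$, with $\eta_t=2/(\tilde\mu(t+2))$ for $t=0,1,\dots$. Let $\Delta_t$ be the mean squared error. Lemma 2.6(b) and the inequality $\zeta x\le\tilde\mu x^2/4+\zeta^2/\tilde\mu$ give
$$
\Delta_{t+1}\le(1-\tilde\mu\eta_t)\Delta_t+2\eta_t\zeta^2/\tilde\mu+\eta_t^2\Gamma^2 .
$$
Thus $t(t+1)(\Delta_t-2\zeta^2/\tilde\mu^2)$ increases by at most $4\Gamma^2/\tilde\mu^2$ per step, and
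$$
\Delta_m\le\Delta:=\frac{2\zeta^2}{\tilde\mu^2}+\frac{4\Gamma^2}{\tilde\mu^2(m+1)} .
$$
This also holds for $m=0$, because $\Delta_0\le4$.

We boost the moment by the selection rule of Nemirovski and Yudin (1983). Make five runs, and return the output that is the center of the smallest ball containing three outputs. If three outputs are within $x$ of $\theta^*$, that ball has radius at most $2x$ and contains one of them, so the returned point is within $3x$. Markov's inequality applies to each run conditionally on the earlier ones. Hence $\mathbb P(\|\hat\theta-\theta^*\|>3x)\le10(\Delta/x^2)^3$, and integration gives the claim. ∎

*Proof of Lemma B.2.* Put $\delta_j=\|\hat\theta_j-\theta^*\|$, $h_j(x)=b_j(x/r_j)^{1+\omega}$ and $\nu=\tilde\mu/(64\mu)$. Let $\bar r_j>0$ solve $h_j(\bar r_j)=\nu\bar r_j$. Choose $j_0\in I$ minimizing $\bar r_j$, and set $\Theta=\mathbb B\cap B(\hat\theta_{j_0},\bar r_{j_0})$.

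Run Lemma B.1 with $m=\min_{j\in I}\lfloor E/(10|Y_j|)\rfloor$ and the oracle $\sum_jp_j\nabla\ell(\theta;Z_j)$. Here $Z_j$ is replayed for $j\in I$ and drawn live otherwise. No table point runs out of samples, and $(m+1)^{-1}\le20\max_{j\in I}b_j^2$. An unused sample stored at $y$ has conditional law $\mathcal D_j(y)$, so Lemma 2.6(c) bounds the second moment of the oracle.

Suppose first that $\delta_j\le\bar r_j$ for all $j\in I$. Then $\theta^*\in\Theta$, and every $\theta\in\Theta$ satisfies $\|\theta-\theta^*\|\le2\bar r_j$. By (3),
$$
\operatorname{dist}(\Pi_j\theta,Y_j)\le b_j+8h_j(\delta_j)+8h_j(\|\theta-\theta^*\|)\le b_j+8h_j(\delta_j)+16\nu\|\theta-\theta^*\| .
$$
Since $L\bar\epsilon\le\mu$, Lemma 2.6(a) verifies the bias condition with $\zeta=\mu\max_{j\in I}(b_j+8h_j(\delta_j))$. Lemma B.1 gives the claim.

Suppose instead that $\delta_j>\bar r_j$ for some $j\in I$, choosing $j=j_0$ if possible. The output lies in $\Theta$, so its error is at most $\bar r_{j_0}+\delta_{j_0}\le2\delta_j\le2h_j(\delta_j)/\nu$. ∎

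*Proof of Lemma B.3.* In round $t$, use the exponent $\omega_t=2^{t-J-2}$. Let $s_1=4$ and $s_{t+1}=s_t/(1+\omega_t)$, so that $s_{J+1}\ge4e^{-1/2}>2$. For a large constant $C_0$, use the deterministic radii
$$
r_i^1=C_0\varsigma,\qquad r_i^{t+1}=C_0\max_{j\ne i}b_j^t,
$$
where $b_j^t$ is the resolution of client $j$'s table in round $t$. All radii are at least $E^{-1/2}$.

We claim that client $i$'s center satisfies $\|\hat\theta_i^t-\theta^*\|_{L^{s_t}}\le r_i^t$. For $t=1$, apply Lemma B.1 to the client's own gradients with $\Theta=\mathbb B$, $m=\lfloor E/10\rfloor$ and $\zeta=\sqrt5\varsigma$. For the induction step, take the $L^{s_{t+1}}$ norm in Lemma B.2. By the hypothesis, each summand has norm at most $2b_j^t$. In the same way, the server's final error is at most $C_0\max_jb_j^J$ in $L^2$.

Let $\xi_i^t=\log(\sqrt E\,b_i^t)$ for $t\ge1$, and $\xi_i^0=\frac12\log H$. The definition of the resolution gives
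$$
\xi_i^t\le\frac{\bar k_i}{\bar k_i+2}\max_{j\ne i}\xi_j^{t-1}+C+\frac{J-t+2}{S}.
$$
Following the maximizers backwards produces a sequence of clients in which client 1 never appears twice in a row. Any $m$ consecutive factors therefore have product at most $Q_m$. By (1),
$$
\max_i\xi_i^J\le\tfrac12Q_J\log H+\sum_{m=0}^{J-1}Q_m\Big(C+\frac{m+2}S\Big)\le\tfrac12Q_J\log H+C'S .
$$
Exponentiating proves the lemma. ∎

*Proof of Lemma B.4.* At $\theta$, the weighted minibatch gradient has mean $G(\theta)$ and variance at most $\tilde\mu^2V(1+\|\theta-\theta^*\|^2)$, where $\tilde\mu^2V\le\sigma^2$. A step of size $a/\tilde\mu$ therefore changes the mean squared error according to
$$
\Delta'\le(1-2a+\kappa a^2)\Delta+a^2V .
$$
If $\Delta\le V/w$, take $a=1/(\kappa+w)$. Then $\Delta'\le V/w'$ with $w'=w/(1-a)$, and
$$(w'-w)+\kappa\log(w'/w)\ge aw+a\kappa=1.$$
Start from $w=V/B$ and sum over the $n$ steps. The last two claims follow from $\log w\le w$, and from $\log w\le\log\tau$ when $w\le\tau$. ∎

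## Appendix C. Proof of the Lower Bounds in Theorems 3.1–3.3

### C.1 Additional Notation and the Hard Instances

Let $\Pi_i$ project onto the first $k_i$ coordinates, and let $\mathbf e$ be the first coordinate vector. We identify $\mathbb R^k$ with the span of the first $k$ coordinate vectors. Take
$$
\ell(\theta;Z)=\tfrac\mu2\|\theta\|^2-L\langle\theta,Z\rangle .
$$
Set $\rho_i=\epsilon_iL/\mu$, $\rho=\sum_ip_i\rho_i<1$ and $\rho_{\max}=\max_i\rho_i$. Fix $\alpha\in(0,1/64]$ and define
$$
\lambda=\frac1{12}\min_ip_i\rho_i,\qquad
\beta=\min\Big\{\frac\lambda2,\frac\alpha{\sqrt{6N}}\Big\},\qquad
r_*=\min\Big\{1,\frac{1}{2\mu\rho_{\max}},\frac{\sqrt\alpha\,\sigma}{\mu\rho_{\max}}\Big\}.
$$

**Levels.** Fix an integer $0\le J\le R$. Among the levels $j=0,\dots,J$, client 1 holds the odd ones and client 2 holds the even ones. Let $k(j)$ be the response dimension of the holder. Every client holds level $J+1$, and we set $k(J+1)=1$.

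**Radii.** Let $r_j=r_*x_j/\sqrt E$, where
$$
x_0=\sqrt H,\qquad x_j=\beta\big(4^{-(J+1-j)}x_{j-1}^{k(j)}\big)^{1/(k(j)+2)}\quad(1\le j\le J+1). \tag{4}
$$
Unrolling (4) and using (1) gives, with $\Lambda=\log(4/\beta)$,
$$
\log x_J\ge\tfrac12Q_J\log H-\Lambda\min(J,S). \tag{5}
$$

Call $J$ *feasible* if $x_J\ge1$. The value $J=0$ is always feasible, and we assume feasibility in the construction. Since $x_{j-1}<1$ implies $x_j<1$, all of $x_0,\dots,x_J$ are then at least one. Consequently
$$
r_j\le a_j:=\lambda r_{j-1}\quad(1\le j\le J+1),\qquad x_{J+1}\ge\beta .
$$

**Centers.** Take a maximal $2r_j$-separated subset of the ball $B(2a_j\mathbf e,a_j)$ in $\mathbb R^{k(j)}$, and let $U_j$ be its union with its negative. Then $U_j$ is symmetric and $2r_j$-separated, and
$$
|U_j|\ge\big(a_j/(2r_j)\big)^{k(j)},\qquad\|u\|\le3a_j,\qquad|\langle u,\mathbf e\rangle|\ge a_j\quad(u\in U_j).
$$
Draw $u_j\in U_j$ independently and uniformly. Put $v_0=0$ and $v_j=u_1+\dots+u_j$. Since $4\lambda\le1/2$,
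$$
B(v_j,r_j)\subset B(v_{j-1},r_{j-1}/2). \tag{6}
$$

**Responses.** Let $\psi(x)=\min\{1,(2-2x)_+\}$ and $\psi_{ij}(\theta)=\psi(\|\Pi_i(\theta-v_j)\|/r_j)$. For a real parameter $z$, let
$$
\chi_i(\theta)=\frac{p_i}{\sum_lp_l^2}(1-\rho)\,z\,\psi_{i,J+1}(\theta)
+\rho_i\operatorname{clip}\Big(\langle\theta-v_{J+1},\mathbf e\rangle;\ \big(\tfrac12r_{J+1}-\|\Pi_i(\theta-v_{J+1})\|\big)_+\Big),
$$
where $\operatorname{clip}(x;a)=\max\{-a,\min\{x,a\}\}$. For $j\le J$, put
$$\pi_j=\tfrac12(r_j/r_*)^2\,2^{\min(j,\,J+1-j)}.$$
This is at most $1/2$ because $r_j\le\lambda^jr_*$.

A sample $Z\sim\mathcal D_i(\theta)$ is defined by
$$
LZ=\sum_{j\le J\text{ held by }i}\frac{\mu\,u_{j+1}}{p_i\pi_j}B_j+X\mathbf e, \tag{7}
$$
with independent $B_j\sim\mathrm{Bernoulli}(\pi_j\psi_{ij}(\theta))$ and $X\sim\mathcal N(\mu\chi_i(\theta),(1-\alpha)\sigma^2)$. We let the client observe the $B_j$ and $X$ as well, which can only help it. Call $z$ *admissible* if $|z|\le\lambda r_{J+1}$.

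**The delayed experiment.** Fix a protocol. Let $\mathbb P_z$ be the joint law of the $u_j$, the seed and all observations. Define $\mathbb P'_z$ in the same way, except that in each round $t\le J$ all levels $j\ge t$ are *switched off*. For $j\le J$ this means setting $B_j=0$. For $j=J+1$ it means giving $X$ mean zero.

### C.2 Key Lemmas

**Lemma C.1 (Validity).** For admissible $z$ and every choice of the $u_j$, the instance satisfies Assumptions 2.1–2.5, and $\theta^*=v_{J+1}+z\mathbf e\in\mathbb B$.

**Lemma C.2 (One Level per Round).** For admissible $z$, $\mathrm{TV}(\mathbb P_z,\mathbb P_z')\le\alpha$.

**Lemma C.3 (Remaining Error).** There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$ and the system parameters, such that for every feasible $J\le R$:

(a) if $J=R$, then $\mathcal M\ge c_\alpha x_J^2/E$;

(b) $\mathcal M\ge(1-4\sqrt\alpha)\,V/(R-J+C_\alpha)$.

### C.3 Completing the Proof

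**Theorems 3.1 and 3.2.** Choose $m_1$ with $q_2^{-m_1/2}\ge1+2\Lambda S$. For $0\le J\le R_0-m_1$, (2) gives
$$Q_J\log H\ge\bar q^{\,-m_1}-1\ge2\Lambda S.$$
By (5), every such $J$ is feasible.

If $R\le R_0-m_1$, take $J=R$. Lemma C.3(a) and (5) give $\mathcal M\ge c_\alpha e^{-2\Lambda S}H^{Q_R}/E$.

Otherwise take $J=\max\{0,\lfloor R_0-m_1\rfloor\}$. Lemma C.3(b) gives
$$
\mathcal M\ge\frac{(1-4\sqrt\alpha)V}{(R-R_0)_++m_1+1+C_\alpha},
$$
while $H^{Q_R}\le\exp(\sqrt3\cdot3^{m_1})$ by (2).

Taking $\alpha=1/64$ proves Theorem 3.1. Taking $\alpha$ small and then $m_0$ large proves Theorem 3.2.

**Theorem 3.3.** Let $\alpha=1/64$, $y=(\log H)/S$ and $c=\min\{1/12,1/(4\Lambda)\}$. If $R\le cD$, then
$$
Q_R\ge q_2^R\ge e^{-6R/S}\ge(1+y)^{-1/2}.
$$
Also $R\le c\log H/\sqrt{1+y}$, because $\log(1+y)\le y/\sqrt{1+y}$. With $J=R$, (5) gives
$$
\log x_R\ge\frac{\log H}{4\sqrt{1+y}}\ge\frac{\log H}{4\sqrt{1+\log H}} .
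$$
For $H\ge H_0$ with $H_0$ large, Lemma C.3(a) yields $\mathcal M>2V$. ∎

### C.4 Deferred Proofs of Key Lemmas

*Proof of Lemma C.1.* Assumptions 2.1 and 2.2 follow from the form of $\ell$. By (7), $\nabla f_i(\theta;y)=\mu(\theta-\phi_i(y))$, where
$$
\phi_i=\sum_{j\le J\text{ held by }i}\frac{u_{j+1}}{p_i}\psi_{ij}+\chi_i\mathbf e .
$$

*Sensitivity.* Each term of $\phi_i$, counting the two terms of $\chi_i$ separately, is a $\rho_i$-Lipschitz function of $\Pi_i\theta$:

- For levels $j\le J$, the constant is at most $6\lambda/p_i\le\rho_i$.
- For the first term of $\chi_i$, it is at most $2\lambda/p_i\le\rho_i$.
- The clipped function is built from 1-Lipschitz functions by maxima and minima.

The function $\psi_{ij}$ varies only where $r_j/2\le\|\Pi_i(\theta-v_j)\|\le r_j$. The clipped term varies only where $\|\Pi_i(\theta-v_{J+1})\|\le r_{J+1}/2$. By (6), any segment splits into finitely many pieces, on each of which at most one term varies.

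Couple the samples at $\theta$ and $\theta'$ using the same Gaussian noise and the same uniform variables for the $B_j$. Then
$$
\mathcal W_1\le\frac\mu L\Big(\sum_j\frac{\|u_{j+1}\|}{p_i}|\psi_{ij}(\theta)-\psi_{ij}(\theta')|+|\chi_i(\theta)-\chi_i(\theta')|\Big)\le\epsilon_i\|\Pi_i(\theta-\theta')\| .
$$

*Variance.* Since $\|u_{j+1}\|/p_i\le\rho_ir_j/4$, the Bernoulli terms in (7) contribute at most
$$
\sum_{j=0}^J\frac{\mu^2\rho_{\max}^2r_j^2}{16\pi_j}=\frac{\mu^2\rho_{\max}^2r_*^2}{8}\sum_{j=0}^J2^{-\min(j,\,J+1-j)}\le\alpha\sigma^2 .
$$
The Gaussian contributes $(1-\alpha)\sigma^2$.

*Heterogeneity.* The map $\phi_i$ is $\rho_i$-Lipschitz and vanishes where $\|\Pi_i\theta\|\ge r_0=r_*\varsigma$. Hence $\mu\|\phi_i\|\le\mu\rho_{\max}r_*\varsigma\le\varsigma/2$, which gives Assumption 2.5.

*Stable point.* Let $\theta=v_{J+1}+z\mathbf e$. By (6), this point lies in $\mathbb B$, and every $\psi_{ij}$ equals one there. The clipped function equals $z$. Therefore
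$$\sum_ip_i\phi_i(\theta)=v_{J+1}+((1-\rho)z+\rho z)\mathbf e=\theta,$$
so $\theta=\theta^*$. ∎

*Proof of Lemma C.2.* Say that a deployment $\theta$ by client $i$ *hits* level $j$ if $i$ holds that level and $\|\Pi_i(\theta-v_j)\|<r_j$. We bound the number of hits on switched-off levels under $\mathbb P'_z$.

Level $l\le J$ depends only on $u_1,\dots,u_{l+1}$. For $t\le J$, this has two consequences.

1. Everything observed through round $t$, together with $u_1,\dots,u_t$, is independent of $(u_{t+1},\dots,u_{J+1})$.
2. The round-$t$ deployments of the holder of level $t$, together with $u_1,\dots,u_{t-1}$, are independent of $u_t$. Earlier rounds involve only levels up to $t-2$. So do this client's current samples, because level $t-1$ belongs to the other client.

For fixed $\theta$ and $v_{j-1}$, at most one $u_j\in U_j$ produces a hit on level $j$. This holds because $U_j$ is $2r_j$-separated and lies in the range of $\Pi_i$. By fact 2, a deployment in round $j\le J$ hits level $j$ with probability at most $1/|U_j|$.

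By (6), a hit on level $j$ also forces $|\langle\theta-v_l,\mathbf e\rangle|<r_l\le a_l$ for each $1\le l<j$. Given $\theta$ and $v_{l-1}$, this cannot hold for both $u_l$ and $-u_l$. By fact 1, a deployment in round $t<j$ hits level $j$ with probability at most $2^{-(j-t-1)}/|U_j|$.

Summing over rounds, the expected number of hits on level $j$ while it is switched off is at most $3NE/|U_j|$.

Now apply the chain rule to $\mathrm{KL}(\mathbb P'_z\|\mathbb P_z)$. Only these hits contribute. A hit on level $j\le J$ contributes at most
$$-\log(1-\pi_j)\le2\pi_j\le2^{J+1-j}(r_j/r_*)^2.$$
Since $|\chi_i|\le\rho_ir_{J+1}$, a hit on level $J+1$ contributes at most
$$\frac{\mu^2\rho_{\max}^2r_{J+1}^2}{2(1-\alpha)\sigma^2}\le(r_{J+1}/r_*)^2.$$
Using (4),
$$
\mathrm{KL}(\mathbb P'_z\|\mathbb P_z)\le3N\sum_{j=1}^{J+1}2^{J+1-j}x_j^2\Big(\frac{2x_j}{\lambda x_{j-1}}\Big)^{k(j)}
=3N\beta^2\sum_{j=1}^{J+1}2^{-(J+1-j)}\Big(\frac{2\beta}\lambda\Big)^{k(j)}\le\alpha^2 .
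$$
Pinsker's inequality finishes the proof. ∎

*Proof of Lemma C.3.* (a) Take $z=0$, so that $\theta^*=v_J+u_{J+1}$. Under $\mathbb P'_0$, the pair $(\hat\theta,v_J)$ is independent of $u_{J+1}$. The points $v_J\pm u_{J+1}$ are at least $2\lambda r_J$ apart, so $\|\hat\theta-\theta^*\|\ge\lambda r_J$ with probability at least $1/2$. By Lemma C.2, this event has probability at least $1/4$ under $\mathbb P_0$. Hence $\mathcal M\ge\lambda^2r_*^2x_J^2/(4E)$.

(b) Draw $z\sim\mathcal N(0,s_0^2)$ with $s_0^2=\alpha\lambda^2r_{J+1}^2$. It is inadmissible with probability at most $\alpha$, and $s_0^2\ge\alpha\lambda^2r_*^2\beta^2/E$.

Consider the delayed experiment, which is defined for every real $z$, and reveal all the $u_j$ at the end. The parameter $z$ enters the likelihood only through the observations $X$ in the last $R-J$ rounds. At client $i$, the mean of $X$ is a known affine function of $z$, with slope at most $\tilde\mu p_i/\sum_lp_l^2$. The protocol's adaptive choices contribute no factor depending on $z$. The posterior of $z$ is therefore Gaussian, with variance at least
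$$
s^2:=\Big(\frac1{s_0^2}+\frac{R-J}{(1-\alpha)V}\Big)^{-1}\ge\frac{(1-\alpha)V}{R-J+C_\alpha}.
$$

Let $W$ be the square of a standard normal variable. Shifting a centered Gaussian, or increasing its variance, makes its absolute value stochastically larger. Also, $\min(W,a)\ge W-W^2/(4a)$ and $\mathbb EW^2=3$. So in the delayed experiment,
$$
\mathbb E'\min\big\{\|\hat\theta-v_{J+1}-z\mathbf e\|^2,\ s^2/\sqrt\alpha\big\}\ge s^2\,\mathbb E\min\{W,1/\sqrt\alpha\}\ge(1-\sqrt\alpha)s^2 .
$$
Discarding inadmissible $z$ costs at most $\sqrt\alpha\,s^2$. By Lemma C.2, passing from $\mathbb P'_z$ to $\mathbb P_z$ costs at most the same amount. The remaining instances are valid by Lemma C.1. Thus $\mathcal M\ge(1-3\sqrt\alpha)s^2$, which proves (b). ∎

## Appendix D. Proof of Theorem 3.4

Here $H=E$. Replace $k_2$ by $k_1$ in the definitions of $S$, $Q_m$, $R_0$, $D$ and $\bar k_i$.

**Upper bounds.** In round 1, every client builds a table with center $0$ and radius $1$. After each round, the server applies Lemma B.2 with $I=[N]$. All clients use its output as their next center, with radius $C_0\max_jb_j^t$. This protocol is open-loop. The proof of Lemma B.3 applies with every factor equal to $q_1$, and the averaging rounds are open-loop as well. Section B.3 then applies, except that in the case $y\le1$ we start from $\hat\theta=0$, for which $B=1=H/E$.

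**Lower bounds.** Give all the levels $0,\dots,J$ to client 1, so that $k(j)=k_1$ for $j\le J$. Inequality (5) holds with the new $Q_J$ and $S$. The proof of Lemma C.1 did not use the alternation of holders. The proof of Lemma C.2 used it only for fact 2. That fact remains true, since open-loop deployments in round $t$ depend only on the seed and on earlier rounds, which involve only levels up to $t-2$. Lemma C.3 and Section C.3 are unchanged. ∎
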